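\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Xp}{X_{\mathrm p}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title[Finite-time stabilization of an overhead crane: a short proof]
{Finite-time stabilization of an overhead crane with an affine tension:
a short proof and the sharp range of exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
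This paper deals with the nonlinear feedback law proposed by Wijnand,
d'Andr\'ea-Novel and Rosier for an overhead crane with a flexible cable under
an affine tension. The law involves a position exponent $\nu_1>0$ and a
velocity exponent $\nu_2\in(0,1)$. We show that the variable it regulates is a
constant multiple of the position of the load one travel time ahead. The closed
loop then reduces to a scalar second-order ODE, and a short argument shows that
it is well-posed, Lyapunov stable, and globally finite-time stable if and only
if $\nu_1<\nu_2$. The original theorem asserts finite-time stability for all
$\nu_1\ge\nu_2/(2-\nu_2)$. It is thus proved, with the same feedback and the
same state space, when $\nu_1<\nu_2$, and disproved when $\nu_1\ge\nu_2$.
\end{abstract}

\maketitle

\noindent\textbf{2010 Mathematics Subject Classification:} 93C20, 93D15.

\smallskip
\noindent\textbf{Keywords:} Finite-time stability; PDE-ODE system; wave
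equation; flat output; backstepping; nonlinear feedback law.

\section{INTRODUCTION}

\subsection{A hybrid PDE-ODE model of the crane}

A flexible structure driven through a rigid actuator is described by a PDE
coupled with an ODE. The overhead crane is a standard example. A cable of unit
length and linear density $\rho>0$ hangs from a moving platform and carries a
load of mass $m>0$. Let $y(s,t)$ be the horizontal displacement of the cable at
arclength $s$ from the load, and let $\Xp(t)$ be the position of the platform.
After a preliminary feedback, the model of \cite{ABCR,WAR} reads
\begin{equation}\label{crane}
y_{tt}=(d(s)y_s)_s,\qquad y_s(0,t)=0,\qquad y(1,t)=\Xp(t),\qquad
\ddot X_{\mathrm p}(t)=U(t),
\end{equation}
where $d(s)=g(s+m/\rho)$, $g$ is the acceleration of gravity, and $U$ is the
control.

\subsection{Earlier control results for the crane}

Asymptotic stabilization goes back to \cite{ABCR} and exponential stabilization
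to \cite{AC}. Finite-time stabilization was studied in \cite{DMR} for a constant
tension, and by Wijnand, d'Andr\'ea-Novel and Rosier \cite{WAR} for the affine
tension. The feedback of \cite{WAR} is built from the backstepping
transformation of \cite{CVKB}. It forces a linear functional $\phi$ of the state
to solve
\begin{equation}\label{ode}
\ddot\phi+\spow{\dot\phi}{\nu_2}+\spow{\phi}{\nu_1}=0,
\qquad\text{where }\spow{r}{\nu}:=\operatorname{sign}(r)|r|^\nu .
\end{equation}
The main result \cite[Theorem 4.4]{WAR} states that the closed loop is
well-posed and globally finite-time stable whenever $0<\nu_2<1$ and
$\nu_1\ge\nu_2/(2-\nu_2)$. (We refer throughout to the arXiv version of February
2021.) Its proof has three stages. A fixed-point argument shows that the
kernels are nonnegative, so that a certain constant $\mu$ does not vanish. A
cascade made of \eqref{ode} and two transport equations is then solved.
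Finally, the displacement is rebuilt from the cascade, and its regularity and
its initial and boundary conditions are checked one by one. We know of no other
proof.

\subsection{Flatness of hyperbolic systems}

Petit and Rouchon \cite{PR} showed that the motions of a heavy chain are
parametrized by the motion of its lower end, the \emph{flat output}, through
distributed delays and advances. In the hyperbolic controller form of
Woittennek and Rudolph \cite{WR}, a time window of the flat output serves as the
state, and stable dynamics are assigned to its prediction. See \cite{WIG} for
nonlinear boundary dynamics and \cite{GIDWR} for the relation with
backstepping. Our proof rests on these ideas. It also applies one Volterra
transformation to both the velocity and the displacement, as Krstic \cite{K}
does for the exponential stabilization of a chain without load.

\subsection{Finite-time stability}

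As in \cite{WAR}, a system with state $Z(t)$ in a Hilbert space is
\emph{globally finite-time stable} if the origin is Lyapunov stable and there is
a nondecreasing function $T:(0,+\infty)\to(0,+\infty)$ such that $Z(t)=0$
whenever $Z(0)\neq0$ and $t\ge T(\|Z(0)\|)$.

In \cite{WAR}, this property of \eqref{ode} is quoted from \cite{BR,BB,haimo}
for all $\nu_1\ge\nu_2/(2-\nu_2)$. That range is too large. For $\nu_1=1$, it is
known that only exceptional orbits stop in finite time \cite{DL,V}. On the other
hand, finite-time stability is known for $0<\nu_1<\nu_2<1$; see \cite{ZSZ}, and
\cite{Shi} for extensions. We therefore prove what we need about \eqref{ode},
without claiming novelty for it.

\subsection{Aim and outline of the paper}

Our aim is a short proof of the theorem of \cite{WAR}. The new point is that the
functional $\phi$, although defined through the backstepping kernels, is a
prediction of the flat output:
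\begin{equation}\label{key0}
\phi(t)=\kappa\,y(0,t+\tau).
\end{equation}
Here $\tau$ is the time a wave needs to travel along the cable and $\kappa>0$ is
an explicit constant. The state at time $t$ is equivalent to the motion of the
load during $(t-\tau,t+\tau)$. Existence, uniqueness, regularity and stability
can therefore all be read off from \eqref{ode}, and none of the three stages
above is needed.

For $0<\nu_2<1$ and $\nu_1>0$, we obtain well-posedness and Lyapunov stability
in all cases, and finite-time stability exactly when $\nu_1<\nu_2$. Thus
\emph{the theorem of \cite{WAR} is false as stated when $\nu_1\ge\nu_2$}. We
prove it for all the other exponents it covers, and also for
$0<\nu_1<\nu_2/(2-\nu_2)$. Apart from textbook facts, we quote only the
existence of the smooth kernel from \cite{CVKB}, which is needed to write down
the feedback in the first place.

Section \ref{sec:law} recalls the feedback law. Section \ref{sec:flat}
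parametrizes the trajectories and establishes \eqref{key0}. Section
\ref{sec:main} treats \eqref{ode} and contains the main result. Section
\ref{sec:concl} concludes.

\section{Backstepping transformation and feedback law}\label{sec:law}

This section collects the definitions of \cite{WAR}.

\subsection{Change of variables}

Set $J:=\int_0^1\mathrm d\sigma/d(\sigma)$,
$x(s):=J^{-1}\int_0^s\mathrm d\sigma/d(\sigma)$ and $z(x(s),t):=y(s,t)$. Then
\eqref{crane} becomes
\begin{gather}
z_{tt}=\lambda(x)^2z_{xx},\qquad z_x(0,t)=0,\qquad z(1,t)=\Xp(t),\label{wave}\\
\ddot X_{\mathrm p}(t)=U(t),\label{platform}
\end{gather}
with $\lambda(x(s))=1/(J\sqrt{d(s)})$. We shall only use that $\lambda$ is
smooth and positive on $[0,1]$. The state space is
\[
\cH:=\big\{(z^0,z^1,\Omega^0,\Omega^1)\in H^2(0,1)\times H^1(0,1)\times\R^2;\
z^0_x(0)=0,\ z^0(1)=\Omega^0,\ z^1(1)=\Omega^1\big\},
\]
with the product norm. A \emph{trajectory} is a function
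$z\in C^0(\R_+,H^2(0,1))\cap C^1(\R_+,H^1(0,1))$ that satisfies \eqref{wave},
the last equality defining $\Xp$. It then belongs to $C^2(\R_+,L^2(0,1))$, and
its state is $Z(t):=(z(\cdot,t),z_t(\cdot,t),\Xp(t),\dot X_{\mathrm p}(t))\in\cH$.

\subsection{The transformation}

Let $\cT:=\{(x,\xi);\ 0\le\xi\le x\le1\}$ and
\[
\bm\Sigma:=\mat{-\lambda&0\\0&\lambda},\qquad
\bm C:=\frac{\lambda'}2\mat{0&-1\\1&0}.
\]
By \cite[(3.40)--(3.47), Theorems A.1 and A.2]{CVKB}, there is a unique
$\bm L\in C^1(\cT,\R^{2\times2})$ such that
\begin{equation}\label{kernel}
\begin{gathered}
\bm\Sigma(x)\bm L_x+(\bm L\bm\Sigma(\xi))_\xi+\bm C(x)\bm L=0\quad\text{in }\cT,\\
\bm L(x,x)\bm\Sigma(x)-\bm\Sigma(x)\bm L(x,x)=\bm C(x),\qquad
\bm L(x,0)\bm\Sigma(0)\mat{1&1}^\intercal=0 .
\end{gathered}
\end{equation}
Define
\[
(\cL\bm\gamma)(x):=\bm\gamma(x)+\int_0^x\bm L(x,\xi)\bm\gamma(\xi)\dd\xi .
\]
As a Volterra operator, $\cL$ is an automorphism of $[L^2(0,1)]^2$. Its integral
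part maps $L^2$ continuously into $H^1$ and vanishes at $x=0$. Hence $\cL$ is
also an automorphism of
\[
\mathcal V:=\{\mat{\alpha&\beta}^\intercal\in[H^1(0,1)]^2;\ \alpha(0)=\beta(0)\}.
\]
For $\bm\gamma\in\mathcal V$ we have
\begin{equation}\label{inter}
\cL(\bm\Sigma\bm\gamma_x)=(\bm\Sigma\partial_x+\bm C)\cL\bm\gamma .
\end{equation}
Indeed, after an integration by parts, the right side minus the left side equals
\begin{multline*}
\big[\bm C+\bm\Sigma\bm L(x,x)-\bm L(x,x)\bm\Sigma\big]\bm\gamma(x)
+\bm L(x,0)\bm\Sigma(0)\bm\gamma(0)\\
+\int_0^x\big[\bm\Sigma(x)\bm L_x+(\bm L\bm\Sigma(\xi))_\xi+\bm C(x)\bm L\big]
\bm\gamma(\xi)\dd\xi,
\end{multline*}
and each term vanishes by \eqref{kernel}.

\subsection{The feedback law}

The target variables of a trajectory are
\begin{equation}\label{target}
\mat{\alpha\\ \beta}:=\cL^{-1}\mat{u\\v},\qquad\text{where}\quad
u:=\frac{z_t-\lambda z_x}{\sqrt\lambda},\quad
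v:=\frac{z_t+\lambda z_x}{\sqrt\lambda}.
\end{equation}
(In \cite{WAR}, $\cL^{-1}$ is written with the direct kernel $\bm K$.) Let
$\mat{p&q}:=\mat{1&1}\bm L$, and define the gains $a,b$ and the constants
$\mu,\kappa$ by
\begin{equation}\label{gains}
\begin{aligned}
(a\lambda)(x)&:=1+\int_x^1p(1,\xi)\dd\xi,&
(b\lambda)(x)&:=(a\lambda)(0)+\int_0^xq(1,\xi)\dd\xi,\\
\mu&:=1+(b\lambda)(1),&\kappa&:=2/\sqrt{\lambda(1)} .
\end{aligned}
\end{equation}
With
\[
N(t):=\int_0^1\big[a(x)\alpha(x,t)+b(x)\beta(x,t)\big]\dd x,\qquad
\phi(t):=\kappa\Xp(t)+N(t),
\]
the feedback law of \cite{WAR} is
\begin{equation}\label{law}
U:=-\kappa^{-1}\big(\ddot N+\spow{\dot\phi}{\nu_2}+\spow{\phi}{\nu_1}\big).
\end{equation}
A \emph{solution of the closed loop} is a trajectory for which
\eqref{platform} and \eqref{law} hold in the sense of distributions. Since
$\phi\in C^1(\R_+)$ along any trajectory, this means exactly that $\phi$ is a
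$C^2$ solution of \eqref{ode}.

\begin{remark}
The space $\cH$ is that of \cite{WAR}. There, our condition $z^1(1)=\Omega^1$
appears as
\[
\mu\beta(1)=\kappa\Omega^1-(a\lambda\alpha)(1)+(b\lambda\beta)(1)
+\int_0^1\big[(a\lambda)_x\alpha-(b\lambda)_x\beta\big]\dd x,
\]
where $\alpha,\beta$ are computed from $(z^0,z^1)$. By \eqref{gains} and
\eqref{target}, this says that $\kappa\Omega^1=u(1)+v(1)=\kappa z^1(1)$.
\end{remark}

\section{Parametrization by the motion of the load}\label{sec:flat}

Let
\[
\Lambda(x):=\int_0^x\frac{\mathrm d\xi}{\lambda(\xi)},\qquad
\tau:=\Lambda(1),\qquad I:=(-\tau,\tau).
\]
We fold a function $f\in L^2(I)$ into a pair of functions on $(0,1)$, and then
reverse the steps in \eqref{target}:
\begin{equation}\label{PQ}
\widehat f:=\frac1{\sqrt{\lambda(0)}}\mat{f(-\Lambda)\\ f(\Lambda)},\qquad
Pf:=\frac{\sqrt\lambda}2\mat{1&1}\cL\widehat f,\qquad
Qf:=\frac1{2\sqrt\lambda}\mat{-1&1}\cL\widehat f .
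\end{equation}
Thus $(z_t,z_x)=(Pf,Qf)$ if and only if $\mat{\alpha&\beta}^\intercal=\widehat f$.

\begin{lemma}\label{lem}
The map $f\mapsto(Pf,Qf)$ is an isomorphism from $L^2(I)$ onto $[L^2(0,1)]^2$,
and from $H^1(I)$ onto $\mathcal W:=\{(F,G)\in[H^1(0,1)]^2;\ G(0)=0\}$. For
$f\in H^1(I)$,
\begin{equation}\label{rules}
(Pf)(0)=f(0),\qquad (Pf)_x=Qf',\qquad \lambda^2(Qf)_x=Pf' .
\end{equation}
\end{lemma}

\begin{proof}
The map is composed of the folding, the operator $\cL$, and the multiplication
by a smooth invertible matrix. All three are isomorphisms between $L^2$ spaces,
and they restrict to isomorphisms
$H^1(I)\to\mathcal V\to\mathcal V\to\mathcal W$.

The first identity in \eqref{rules} is clear. Since
$\widehat{f'}=\bm\Sigma\widehat f_x$, \eqref{inter} gives
\[
\cL\widehat{f'}=\mat{-\lambda u_x-\lambda'v/2\\ \lambda v_x+\lambda'u/2},
\qquad\text{where }\mat{u\\v}=\cL\widehat f .
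\]
The difference and the sum of the two rows give the other two identities.
\end{proof}

For $h\in H^2(I)$, let $\Theta h:=\big(Ph,\,Ph',\,(Ph)(1),\,(Ph')(1)\big)$. For
a function $h$ on $[-\tau,+\infty)$ and $t\ge0$, let $h_{[t]}:=h(t+\cdot)|_I$.

\begin{proposition}\label{prop:flat}
\leavevmode
\begin{enumerate}
\item[(i)] $\Theta$ is an isomorphism from $H^2(I)$ onto $\cH$.
\item[(ii)] The trajectories are exactly the functions $z(\cdot,t)=Ph_{[t]}$
with $h\in H^2_{\mathrm{loc}}([-\tau,+\infty))$. For such a trajectory,
$Z(t)=\Theta h_{[t]}$ and $z(0,t)=h(t)$ for $t\ge0$.
\item[(iii)] Along this trajectory, $\phi(t)=\kappa\,h(t+\tau)$ for all $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We may identify a state with $(z^0(0),z^1,z^0_x)\in\R\times\mathcal W$, and
$h$ with $(h(0),h')\in\R\times H^1(I)$. By \eqref{rules}, $\Theta$ then becomes
$(h(0),h')\mapsto(h(0),Ph',Qh')$, which is an isomorphism by Lemma \ref{lem}.

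(ii) If $h\in H^2_{\mathrm{loc}}([-\tau,+\infty))$, then $t\mapsto h_{[t]}$
belongs to $C^j(\R_+,H^{2-j}(I))$ for $j=0,1,2$. By \eqref{rules}, the function
$z=Ph_{[t]}$ satisfies
\begin{equation}\label{derivs}
z(0,t)=h(t),\qquad z_t=Ph'_{[t]},\qquad z_x=Qh'_{[t]},\qquad
z_{tt}=Ph''_{[t]}=\lambda^2z_{xx}.
\end{equation}
Together with (i), this shows that $z$ is a trajectory with state
$\Theta h_{[t]}$.

Conversely, let $z$ be a trajectory. By Lemma \ref{lem}, $(z_t,z_x)=(Pf,Qf)$ for
some $f\in C^0(\R_+,H^1(I))\cap C^1(\R_+,L^2(I))$. Let a prime denote the
derivative in the variable of $I$. Then
\[
(Pf_t,Qf_t)=(z_{tt},z_{xt})=\big(\lambda^2(Qf)_x,(Pf)_x\big)=(Pf',Qf').
\]
Hence $f_t=f'$, that is, $f(t)=k_{[t]}$ for some
$k\in H^1_{\mathrm{loc}}([-\tau,+\infty))$. Let $h$ be the primitive of $k$ with
$h(0)=z(0,0)$. By \eqref{derivs}, $z$ and $Ph_{[t]}$ have the same first
derivatives and the same value at $(0,0)$, so they coincide.

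(iii) Fix $t$ and write $\widehat{h_{[t]}}=\mat{A&B}^\intercal$, so that
$A(0)=B(0)$. Since $\Xp=(Ph_{[t]})(1)$,
\[
\kappa\Xp=A(1)+B(1)+\int_0^1\big[p(1,x)A+q(1,x)B\big]\dd x .
\]
By \eqref{derivs}, $\mat{\alpha&\beta}^\intercal=\widehat{h'_{[t]}}$, that is,
$\alpha=-\lambda A_x$ and $\beta=\lambda B_x$. Integrating by parts and using
\eqref{gains}, we get
\[
N=-A(1)+(\mu-1)B(1)-\int_0^1\big[p(1,x)A+q(1,x)B\big]\dd x .
\]
Adding the two equalities gives
\[
\phi(t)=\mu B(1)=\frac{\mu}{\sqrt{\lambda(0)}}\,h(t+\tau).
\]
To find the constant, take $h\equiv1$. Then $z\equiv1$ by \eqref{derivs}, so
$\alpha=\beta=0$ and $\phi=\kappa$. Therefore $\mu/\sqrt{\lambda(0)}=\kappa$.
\end{proof}

\begin{remark}
We have found that $\mu=2\sqrt{\lambda(0)/\lambda(1)}$, which equals
$2(1+\rho/m)^{1/4}$ for the crane. This replaces the proof that $\mu\neq0$ in
\cite[Proposition 4.1 and Lemma 4.2]{WAR}. For $m=\rho$ it gives
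$\mu=2^{5/4}\approx2.378$, while the value computed numerically in \cite{WAR} is
$2.379$.
\end{remark}

\section{Finite-time stability of the closed loop}\label{sec:main}

We begin with the ODE. Along its solutions, the energy
\[
E:=\frac{\dot\phi^2}2+\frac{|\phi|^{1+\nu_1}}{1+\nu_1}
\qquad\text{satisfies}\qquad \dot E=-|\dot\phi|^{1+\nu_2}\le0 .
\]

\begin{proposition}\label{prop:ode}
Let $0<\nu_2<1$ and $\nu_1>0$.
\begin{enumerate}
\item[(i)] For any initial data, \eqref{ode} has a unique solution on $\R_+$.
It depends continuously on the data in $C^2([0,T])$, for every $T>0$.
\item[(ii)] If $\nu_1<\nu_2$, there is a nondecreasing function
$T_0:(0,+\infty)\to\R_+$ such that $E(0)\le R$ implies $\phi(t)=0$ for all
$t\ge T_0(R)$.
\item[(iii)] If $\nu_1\ge\nu_2$ and $\varepsilon>0$ is small enough, the solution
issued from $(\varepsilon,0)$ satisfies $\phi(t)\ge\varepsilon e^{-2t}$ for all
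$t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Peano's theorem and $\dot E\le0$ give a solution on $\R_+$. It suffices to
check forward uniqueness for short times, from any point $(\phi^0,\phi^1)$.
\begin{itemize}
\item If $\phi^0=\phi^1=0$, then $E\equiv0$.
\item If $\phi^0\ne0$, then $\spow{\cdot}{\nu_1}$ is Lipschitz near $\phi^0$. As
$\spow{\cdot}{\nu_2}$ is increasing, the difference $\psi$ of two solutions
satisfies $\frac{\mathrm d}{\mathrm dt}(\psi^2+\dot\psi^2)\le c\,(\psi^2+\dot\psi^2)$,
so $\psi=0$.
\item If $\phi^1\ne0$, then locally $\dot\phi=V(\phi)$, where $V(\phi^0)=\phi^1$
and $V'(r)=-(\spow{V}{\nu_2}+\spow{r}{\nu_1})/V$. The right side is Lipschitz in
$V$ near $\phi^1$. This determines $V$, and then $\phi$ through
$t=\int_{\phi^0}^{\phi(t)}\mathrm dr/V(r)$.
\end{itemize}
Continuous dependence follows from uniqueness, the energy bound and Ascoli's
theorem.

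(ii) Since $\nu_1<\nu_2<1$, we can fix $\delta>0$ with
\[
1+\nu_2+2\delta\le\min\Big(2,\ \nu_2+\frac{\nu_2}{\nu_1}\Big),\qquad
1+\delta\le\frac12+\frac1{1+\nu_1}.
\]
Assume that $E(0)\le R$, and let $c$ denote constants depending only on
$R,\nu_1,\nu_2$. We have $|\dot\phi|\le\sqrt{2E}\le\sqrt{2R}$ and
$|\phi\dot\phi|\le cE^{1+\delta}$. By \eqref{ode} and Young's inequality,
\[
\frac{\mathrm d}{\mathrm dt}(\phi\dot\phi)
=\dot\phi^2-|\phi|^{1+\nu_1}-\phi\spow{\dot\phi}{\nu_2}
\le\dot\phi^2-\frac{\nu_1}{1+\nu_1}|\phi|^{1+\nu_1}
+|\dot\phi|^{\nu_2+\nu_2/\nu_1}.
\]
It follows that
\[
\nu_1E+\frac{\mathrm d}{\mathrm dt}(\phi\dot\phi)
\le c\,|\dot\phi|^{1+\nu_2+2\delta}\le-c\,E^\delta\dot E .
\]
We integrate over $[s,t]$ and use that $E$ is nonincreasing. This gives
\[
(t-s)E(t)\le c_1E(s)^{1+\delta},\qquad 0\le s\le t,
\]
with $c_1=c_1(R,\nu_1,\nu_2)$. So the energy passes from at most $2^{-n}R$ to at
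most $2^{-n-1}R$ within a time $2c_1(2^{-n}R)^\delta$. Summing over $n\ge0$, we
get $E(t)=0$ for $t\ge2c_1R^\delta/(1-2^{-\delta})$. Take for $T_0(R)$ the
supremum of the settling times of the solutions with $E(0)\le R$.

(iii) Let $0<\varepsilon\le1$ satisfy $4\varepsilon^{1-\nu_2}<2^{\nu_2}-1$. As
$E$ is nonincreasing, $|\phi|\le\varepsilon$. Set $\sigma:=\dot\phi+2\phi$, so
that $\sigma(0)>0$. As long as $\sigma\ge0$, we have
$\phi(t)\ge\varepsilon e^{-2t}$. At a first zero of $\sigma$, we would thus have
$0<\phi\le\varepsilon$ and
\[
\dot\sigma=(2\phi)^{\nu_2}-\phi^{\nu_1}-4\phi
\ge\phi^{\nu_2}\big(2^{\nu_2}-1-4\varepsilon^{1-\nu_2}\big)>0,
\]
which is impossible. Hence $\sigma>0$ on $\R_+$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm}
Let $\lambda\in C^\infty([0,1])$ be positive, as it is for the crane. Let
$0<\nu_2<1$ and $\nu_1>0$, and consider \eqref{wave}--\eqref{platform} with the
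feedback law \eqref{law}.
\begin{enumerate}
\item[(i)] For every $Z^0\in\cH$, the closed loop has a unique solution with
$Z(0)=Z^0$. For every $T>0$, $Z$ depends continuously on $Z^0$ in
$C^0([0,T],\cH)$, $z\in C^0([0,1],H^2(0,T))$, and $U\in L^2(0,T)$. The origin is
Lyapunov stable in $\cH$.
\item[(ii)] If $\nu_1<\nu_2$, the closed loop is globally finite-time stable in
$\cH$: there is a nondecreasing function $T:(0,+\infty)\to(0,+\infty)$ such that,
for all $Z^0\in\cH\setminus\{0\}$,
\[
z(x,t)=0\quad\text{and}\quad\Xp(t)=0,\qquad
\forall x\in[0,1],\ \forall t\ge T(\|Z^0\|_\cH).
\]
\item[(iii)] If $\nu_1\ge\nu_2$, it is not finite-time stable: for all small
$\ell>0$, the solution issued from the rest state $(\ell,0,\ell,0)$ satisfies
$z(0,t)>0$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta:=\Theta^{-1}Z^0\in H^2(I)$. By Proposition \ref{prop:flat}, the
solutions issued from $Z^0$ are given by $Z(t)=\Theta h_{[t]}$, where
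$h\in H^2_{\mathrm{loc}}([-\tau,+\infty))$ is any function such that
\begin{equation}\label{glue}
h=\eta\ \text{ on }I,\qquad
\phi=\kappa\,h(\cdot+\tau)\ \text{ solves \eqref{ode} on }\R_+ .
\end{equation}
The two pieces join into an $H^2_{\mathrm{loc}}$ function if and only if
\[
(\phi(0),\dot\phi(0))=\kappa\,(\eta(\tau),\eta'(\tau)).
\]
By Proposition \ref{prop:ode}(i), there is exactly one such $h$, and it depends
continuously on $\eta$ in $H^2(-\tau,T+\tau)$. This proves well-posedness.

Written out, the formula $z=Ph_{[t]}$ reads
\begin{multline*}
z(x,t)=\frac12\sqrt{\frac{\lambda(x)}{\lambda(0)}}\,
\Big(h(t-\Lambda(x))+h(t+\Lambda(x))\\
+\int_0^x\big[p(x,\xi)h(t-\Lambda(\xi))+q(x,\xi)h(t+\Lambda(\xi))\big]\dd\xi\Big).
\end{multline*}
Translations are continuous in $H^2$, so $z\in C^0([0,1],H^2(0,T))$. In
particular, $U=z_{tt}(1,\cdot)\in L^2(0,T)$.

The Sobolev embedding gives $|\phi(0)|+|\dot\phi(0)|\le c\|Z^0\|_\cH$. Hence
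$E(0)\le\omega(\|Z^0\|_\cH)$ for a continuous increasing function $\omega$ with
$\omega(0)=0$. By \eqref{glue}, for all $t\ge0$,
\[
\|Z(t)\|_\cH\le c\,\|h_{[t]}\|_{H^2(I)}
\le c'\Big(\|Z^0\|_\cH+\sup_{\R_+}\big(|\phi|+|\dot\phi|+|\ddot\phi|\big)\Big).
\]
By $E\le E(0)$ and \eqref{ode}, the supremum tends to $0$ with $E(0)$. The
origin is therefore stable, and (i) is proved.

If $\nu_1<\nu_2$, set $T(r):=T_0(\omega(r))+2\tau$. By Proposition
\ref{prop:ode}(ii) and \eqref{glue}, $h_{[t]}=0$ for $t\ge T(\|Z^0\|_\cH)$. This
is (ii).

If $\nu_1\ge\nu_2$ and $Z^0=(\ell,0,\ell,0)$, then $\eta\equiv\ell$ and $\phi$
starts from $(\kappa\ell,0)$. For small $\ell>0$, Proposition
\ref{prop:ode}(iii) and \eqref{glue} give $z(0,t)=h(t)>0$ for all $t\ge0$. This
is (iii).
\end{proof}

\begin{remark}
Since $\Theta$ is injective, the bound on the settling time is exact. If $\phi$
has settling time $t_0>0$, then the load stops at $t_0+\tau$ and the whole crane
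at $t_0+2\tau$. The exponents $\nu_1=1/3$, $\nu_2=1/2$ simulated in \cite{WAR}
fall under (ii).
\end{remark}

\section{Conclusion}\label{sec:concl}

The feedback law of \cite{WAR} imposes the dynamics \eqref{ode} on a multiple of
the predicted position of the load, and a window of that position is equivalent
to the whole state. The closed loop is therefore finite-time stable exactly when
\eqref{ode} is, which for $0<\nu_2<1$ and $\nu_1>0$ means $\nu_1<\nu_2$. The
argument uses neither the sign of the kernels nor the affine form of the
tension. It does require a positive tension, so it does not cover a cable
without load.

\begin{thebibliography}{99}

\bibitem{ABCR} B. d'Andr\'ea-Novel, F. Boustany, F. Conrad, B. P. Rao,
{\em Feedback stabilization of a hybrid PDE-ODE system: application to an
overhead crane}, Math. Control Signals Systems {\bf 7} (1994), 1--22.

\bibitem{AC} B. d'Andr\'ea-Novel, J.-M. Coron, {\em Exponential stabilization of
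an overhead crane with flexible cable via a back-stepping approach}, Automatica
{\bf 36} (2000), 587--593.

\bibitem{DMR} B. d'Andr\'ea-Novel, I. Moyano, L. Rosier, {\em Finite-time
stabilization of an overhead crane with a flexible cable}, Math. Control Signals
Systems {\bf 31} (2019), Art. 6.

\bibitem{BR} A. Bacciotti, L. Rosier, Liapunov Functions and Stability in
Control Theory, 2nd edition, Springer, 2005.

\bibitem{BB} S. P. Bhat, D. S. Bernstein, {\em Finite-time stability of
continuous autonomous systems}, SIAM J. Control Optim. {\bf 38} (2000),
751--766.

\bibitem{CVKB} J.-M. Coron, R. Vazquez, M. Krstic, G. Bastin, {\em Local
exponential $H^2$ stabilization of a $2\times2$ quasilinear hyperbolic system
using backstepping}, SIAM J. Control Optim. {\bf 51} (2013), 2005--2035.
Numbering as in arXiv:1208.6475.

\bibitem{DL} J. I. D\'iaz, A. Li\~n\'an, {\em On the asymptotic behavior of
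solutions of a damped oscillator under a sublinear friction term}, Rev. R. Acad.
Cienc. Exactas F\'is. Nat. Ser. A Mat. {\bf 95} (2001), 155--160.

\bibitem{GIDWR} N. Gehring, A. Irscheid, J. Deutscher, F. Woittennek,
J. Rudolph, {\em Control of distributed-parameter systems using normal forms: an
introduction}, at -- Automatisierungstechnik {\bf 71} (2023).

\bibitem{haimo} V. T. Haimo, {\em Finite time controllers}, SIAM J. Control
Optim. {\bf 24} (1986), 760--770.

\bibitem{K} M. Krstic, {\em The heavy chain PDE: rapid stabilization by
backstepping}, arXiv:2609.14947 (2026).

\bibitem{PR} N. Petit, P. Rouchon, {\em Flatness of heavy chain systems}, SIAM
J. Control Optim. {\bf 40} (2001), 475--495.

\bibitem{Shi} X. Shi, {\em Finite-time stabilization of inertial optimization
dynamics via nonlinear feedback}, arXiv:2612.00819 (2026).

\bibitem{V} J. L. V\'azquez, {\em The nonlinearly damped oscillator}, ESAIM
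Control Optim. Calc. Var. {\bf 9} (2003), 231--246.

\bibitem{WAR} M. Wijnand, B. d'Andr\'ea-Novel, L. Rosier, {\em Finite-time
stabilization of an overhead crane with a flexible cable submitted to an affine
tension}, arXiv:2102.07648 (February 2021); ESAIM Control Optim. Calc. Var.
{\bf 27} (2021), Art. 94.

\bibitem{WIG} F. Woittennek, A. Irscheid, N. Gehring, {\em Flatness-based
analysis and control design for $2\times2$ hyperbolic PDEs with nonlinear
boundary dynamics}, IFAC-PapersOnLine {\bf 55} (2022), no. 26, 13--19.

\bibitem{WR} F. Woittennek, J. Rudolph, {\em Controller canonical forms and
flatness based state feedback for 1D hyperbolic systems}, IFAC Proceedings
Volumes {\bf 45} (2012), no. 2, 792--797.

\bibitem{ZSZ} A. Zavala-R\'io, T. Sanchez, G. I. Zamora-G\'omez, {\em On the
continuous finite-time stabilization of the double integrator}, SIAM J. Control
Optim. {\bf 60} (2022).

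\end{thebibliography}

\end{document}
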